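# When the Human Fallback Survives: A Sharp Threshold for Large Labor Markets Under Improving AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that compete for mobile workers may keep them engaged in tasks that AI performs better, because workers prefer jobs that build skill. We ask whether this competition preserves human skill in the long run. We take the two-firm, two-period model of Singh, Ghosh, and Dai (2026), keep its standardized wages, and allow many firms, a long horizon, and a known path of AI improvement. Skill receives small shocks, and offers may depend on the worker's entire skill history. As periods shorten, firms multiply, and shocks vanish at suitable rates, all equilibria converge to one outcome. For this outcome we derive an explicit threshold on the sorting friction. Above the threshold, every worker who starts below AI's limiting capability loses all skill in the long run. Below it, workers who are sufficiently skilled once AI has nearly matured stay skilled forever. The threshold depends on the AI path only through its limit, and it remains positive when AI becomes perfectly reliable. The market can therefore lose a fallback that an output-maximizing planner would keep, and keep one that the planner would abandon. With a fixed, imperfect AI and a monotonicity condition on margins, a minimum-engagement rule set below the skill-preserving level changes no worker's long-run skill.

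## 1. Introduction

In 2013, the U.S. Federal Aviation Administration urged airlines to give pilots more practice flying by hand (FAA 2013). Its concern was that crews who rely on automation may lose the ability to take over from it. Hospitals now face the same concern. Endoscopists who had grown used to AI assistance detected adenomas less often when they worked without it (Budzyń et al. 2025). Practice protects against such losses, but it costs the employer output, and the worker can take the resulting skill elsewhere.

Singh, Ghosh, and Dai (2026), henceforth SGD, identify a reason for firms to supply practice anyway. When pay is standardized, a firm attracts workers through the skill its job builds. In a model with two firms and two periods, SGD show that this *sorting motive* can make firms engage workers whom a single employer would not.

Whether the sorting motive keeps a profession skilled is a question about the long run, and SGD leave longer horizons open. Their final period values skill by a given function. Over a career, the value of skill is itself an equilibrium object. A worker gains little from skill that later employers will let decay, or from skill that they would have built anyway. Each firm's choice thus depends on what all later firms will do, while AI keeps improving.

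We answer the question for a large labor market with standardized wages. We retain the production function, skill dynamics, and logit sorting of SGD, and add small shocks to skill. We then study the limit with many firms, short periods, and vanishing shocks, at the rates in Assumption 3. Long-run statements refer to this limit. There are three results.

First, the market has a single outcome (Theorem 1). Firms may randomize, behave asymmetrically, and condition on the worker's whole skill history. All such equilibria converge to the same worker values and the same skill paths. The shocks are essential: without them, one market can support both permanent skill and complete deskilling (Example 1).

Second, one explicit number decides whether the fallback survives (Theorem 2). Let $\eta$ be the sorting friction, which is large when workers respond weakly to what jobs teach. We give a formula for a threshold $\eta^*$. If $\eta>\eta^*$, the skill of every worker below AI's limiting capability converges to zero. If $\eta<\eta^*$, workers who are skilled enough at a late enough date remain skilled forever. The formula holds for every wage schedule that SGD allow, with no single-crossing condition. Under a monotonicity condition, we also identify which workers keep their skill (Proposition 2).

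Third, survival is poorly aligned with need. The threshold is finite however useful the fallback is, and positive even if AI eventually never fails. The market can therefore err in either direction (Corollary 1). With a fixed, imperfect AI and monotone margins, a minimum-engagement rule below the skill-preserving level saves no worker's skill. An unconditional employment subsidy, in contrast, raises the threshold (Corollary 2).

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 treats a single firm and a planner, Section 5 treats the market, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Literature

We draw on three literatures.

The first concerns skill loss under automation, a theme that goes back to Bainbridge (1983). The closest work is SGD, to whom the model and the sorting motive are due. Their Corollary 2 gives a friction cutoff for positive engagement in the final period, under a power wage and a single-crossing restriction. Our threshold instead governs the survival of skill, with its future value determined in equilibrium. Bauer (2026) uses their skill transition to study the certification of fallback capability. Caosun and Aral (2026) and Aouad et al. (2026) obtain long-run deskilling and skill polarization from decisions about AI use and effort, rather than from competition among employers. Afrouzi et al. (2026) find multiple stationary equilibria, including a human-capital trap, in a general equilibrium model. Garicano and Rayo (2025) derive a viability threshold for apprenticeships that juniors pay for through work.

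The second concerns general training. Becker (1962) argues that competitive firms will not finance it, and Acemoglu and Pischke (1999) show that they may when frictions compress wages. Rosen (1972) treats learning opportunities as a priced attribute of jobs. In our limit a firm recovers none of the future return to the skill it builds. It supplies skill only to attract workers, much as airlines with regulated fares competed through service (Douglas and Miller 1974).

The third supplies our methods. Successive employers resemble the successive selves of a present-biased consumer, whose deterministic problem can have many equilibria (Krusell and Smith 2003). Harris and Laibson (2013) obtain uniqueness in a noisy continuous-time version and describe it through a fictitious optimizing consumer. Our break-even career is similar in spirit. Noise also weakens history-dependent incentives in large markets (Green 1980) and when actions are frequent (Sannikov and Skrzypacz 2007, Faingold and Sannikov 2011). Höfer et al. (2025) prove uniqueness of Markov equilibrium with short periods in discrete-state games. We use the half-relaxed limits of Barles and Souganidis (1991). Their theorem requires a monotone recursion, which ours is not, so we replace monotonicity with a likelihood-ratio estimate.

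## 3. Model

### 3.1. Environment and Technology

At date $t\ge0$, AI has capability $\alpha_t$ and fails with probability $\pi_t$. A worker of skill $s\in[0,1]$ earns $W(s)$ at any firm. Everyone discounts at rate $r>0$, and $\lambda R>0$ is the revenue scale.

**Assumption 1.** *The path $(\alpha_t,\pi_t)$ is known and Lipschitz in $t$, with $\alpha_t$ nondecreasing and $\pi_t$ nonincreasing. Its limit $(\alpha,\pi)$ satisfies $0<\alpha_0\le\alpha<1$ and $0\le\pi\le\pi_0<1$.*

Technology symbols without a date refer to this limit. We allow $\pi=0$, so AI may become perfectly reliable.

**Assumption 2.** *The wage $W$ is $C^1$ on $[0,1]$, $C^2$ on $(0,1]$, strictly increasing, and strictly convex. Moreover, $W(0)=0$ and $\lambda R\alpha>W(\alpha)$.*

These are the wage and revenue conditions of SGD.

### 3.2. Production and Skill Dynamics

Engagement $h\in[0,1]$ yields revenue and margin
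$$S_t(s,h)=\lambda R\big[(1-\pi_t)(\alpha_t+\delta h(s-\alpha_t))+\pi_ts\big],\qquad M_t(s,h)=S_t(s,h)-W(s),$$
where $\delta\in(0,1)$. The margin is concave in $s$ and bounded away from zero at $s=0$ and $s=\alpha_t$. Hence there are constants with $0<\underline M\le M_t(s,h)\le\overline M$ whenever $s\le\alpha_t$.

Let $d_t(s)=\max\{\alpha_t-s,0\}$ be the skill gap. Given $\phi,\gamma>0$, the learning rate is $\ell_t=\phi\pi_t(1-\pi_t)$ and the erosion rate is $a_t=\gamma(1-\pi_t)$. Skill drifts at rate
$$\mu_t(s,h)=[h\ell_t-(1-h)a_t]\,d_t(s).$$
The drift is zero at the skill-preserving level $h_t^c=\gamma/(\phi\pi_t+\gamma)$.

Margin and drift are both affine in $h$. For $s\le\alpha_t$ we can therefore write
$$M_t(s,h)=c_t\,[z_t(s)-\mu_t(s,h)],\qquad c_t=\frac{\lambda R\delta}{\phi\pi_t+\gamma},\qquad z_t(s)=\frac{M_t(s,h^c_t)}{c_t}.\tag{1}$$
Here $c_t$ is the output cost of a unit of skill. We call $z_t(s)$ the *break-even speed*, because skill growth at that rate would use up the whole margin. This speed is infeasible, since the margin is positive even under full engagement. For $s>\alpha_t$, set $z_t(s)=z_t(\alpha_t)$.

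### 3.3. Sorting and Equilibrium

There are $N\ge2$ identical firms and $T\le\infty$ periods of length $\Delta$. Put $\beta=e^{-r\Delta}$. In each period the firms simultaneously offer engagement levels, and the worker picks one. The wage is $\Delta W$, the margin is $\Delta M_t$, and the worker's logit taste shocks have scale $\Delta\eta$, with $\eta>0$. Next period's skill is
$$s'=[\,s+\Delta\mu_t(s,h)+\nu\xi\,]_0^1.$$
The shocks $\xi$ are independent standard normals, and $[\cdot]_0^1$ denotes projection onto $[0,1]$. If $T<\infty$, the worker ends with a fixed, bounded, measurable value $B(s_T)$, and firms end with zero.

A *record* $\omega=(s_0,\dots,s_n)$ is the worker's skill history. Its date is $t=n\Delta$ and its current skill is $s=s_n$. Offers may depend on the record in any measurable way. They do not depend separately on past offers or on the identity of past employers.

Let $v(\omega)$ be the worker's value and $\Pi_j(\omega)$ be firm $j$'s value from this worker. Write $G(h)=\mathbb E[v(\omega,s')\mid h]$ and $P_j(h)=\mathbb E[\Pi_j(\omega,s')\mid h]$. Firm $j$'s share $\sigma_j$ is proportional to $e^{\beta G(h_j)/(\eta\Delta)}$. Dropping an additive constant from the worker's payoff,
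$$v(\omega)=\Delta W(s)+\eta\Delta\,\mathbb E\log\Big(\frac1N\sum_k e^{\beta G(h_k)/(\eta\Delta)}\Big),\tag{2}$$
$$\Pi_j(\omega)=\mathbb E\Big[\sigma_j\,\Delta M_t(s,h_j)+\beta\sum_k\sigma_kP_j(h_k)\Big].\tag{3}$$
The expectations are over the firms' independent randomizations. An *equilibrium* consists of strategies and bounded measurable values that satisfy (2) and (3), such that each firm's strategy maximizes (3) at every record. The game of SGD is the case $N=T=2$, $\Delta=1$, $\nu=0$.

### 3.4. Large Markets

We fix the other primitives and consider a sequence of games $(N,T,\Delta,\nu)$.

**Assumption 3.** *Along the sequence, $\Delta\to0$, $T\Delta\to\infty$, and*
$$\nu/\Delta^{1/2}\to0,\qquad \nu/\Delta^{3/4}\to\infty,\qquad N\nu\to\infty.$$

One example is $\nu=\Delta^{2/3}$ with $N\ge1/\Delta$. The first displayed condition makes the accumulated shocks vanish over any fixed length of time. The second makes one period's shock large relative to one period's learning. The third makes each firm's stake in the worker's future negligible.

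## 4. The Single-Firm Benchmark

Without mobility or shocks, a decision maker chooses a path $h_t$. Skill follows $\dot s_t=\mu_t(s_t,h_t)$, with erosion halted at zero. A single firm maximizes $\int e^{-rt}M_t\,dt$. A planner maximizes $\int e^{-rt}S_t\,dt$, treating wages as transfers and valuing skill only in this task.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Consider a worker who starts at some date $t$ with skill below $\alpha_t$.*

*(i) If $\int_0^\infty\pi_t\,dt<\infty$, skill converges to zero on every optimal path of the single firm or the planner.*

*(ii) If $\phi\pi^2>r\delta$, skill does not converge to zero on any optimal path of the planner.*

Both parts tie the fallback to its usefulness. Neither decision maker maintains it when failures die out quickly, and the planner does not abandon it when they stay frequent.

## 5. Worker Mobility

### 5.1. The Market Has a Single Outcome

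A firm with many rivals is unlikely to employ the same worker again. Only the sorting motive then affects its offer.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Every game with $T<\infty$ and $\nu>0$ has an equilibrium.*

*(ii) Under Assumption 3, there is a constant $C$ such that the following holds far enough along the sequence. In every equilibrium, at every record with $s<\alpha_t$, every offer in the support of a firm's strategy maximizes*
$$\beta G(h)/\Delta+\eta\log M_t(s,h)$$
*to within $C/(N\nu)$.*

To see what this suggests, let the worker value a marginal unit of skill at $p$. By (1), the firm then chooses the drift $\mu\in[-a_td_t,\ell_td_t]$ that maximizes $p\mu+\eta\log(z_t-\mu)$. The worker's resulting gain $p\mu$ is
$$H_t(s,p)=\max\Big\{-a_td_t(s)\,p,\ \min\{z_t(s)\,p-\eta,\ \ell_td_t(s)\,p\}\Big\}.\tag{4}$$
The three terms correspond to zero, partial, and full engagement. Under partial engagement, the worker gains exactly what she would gain by learning at the break-even speed for a fee of $\eta$. Her value should therefore solve
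$$rV-\partial_tV=W(s)+H_t(s,\partial_sV).\tag{5}$$

Equilibrium values need not be continuous or depend on current skill alone, so a marginal value $p$ need not exist. The next result shows that (5) describes every equilibrium nonetheless. We interpret (5) in the viscosity sense, with the boundary conditions stated in the appendix.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Equation (5) has a unique bounded solution $V$, which is strictly increasing and Lipschitz in $s$. Choose any equilibrium of each game in the sequence.*

*(i) The difference $v(\omega)-V(t,s)$ converges to zero, uniformly over records with dates in a bounded interval.*

*(ii) From any starting date and skill, the worker's skill converges in probability, uniformly on bounded intervals, to the unique continuous path $s_t$ from that starting point with*
$$\frac{d}{dt}V(t,s_t)=rV(t,s_t)-W(s_t).\tag{6}$$
*This path is Lipschitz and satisfies*
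$$-a_td_t(s_t)\le\dot s_t\le\ell_td_t(s_t),\qquad V(t,s_t)=\int_t^\infty e^{-r(u-t)}W(s_u)\,du.\tag{7}$$

We call this limit the *market path*. SGD show by example that two firms can specialize into a skill builder and a free rider. In our limit, neither specialization nor punishment based on the record can alter the outcome.

**Example 1.** Remove the shocks, so that $\nu=0$. Let $T=\infty$, and let the technology be constant with $r>a$. Fix any sufficiently large $\eta$ and any $s_0\in(0,\alpha)$. For large $N$ and small $\Delta$, there is an equilibrium in which this worker is never engaged. There is also one in which her skill stays at $s_0$ forever.

In the second equilibrium, any departure from $s_0$ ends all future engagement, so workers shun a firm that deviates. Such a convention requires that one period's engagement can be read off the record. Small shocks prevent this.

### 5.2. The Survival Threshold

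Using the limit technology, define
$$D(s,x)=\exp\Big(-r\int_s^x\frac{du}{z(u)}\Big).$$
This is the discount factor over the time needed to climb from $s$ to $x$ at the break-even speed. The threshold is
$$\boxed{\ \eta^*=\sup_{0\le s<y\le\alpha}\ \frac{\displaystyle\int_s^yD(s,x)\,W'(x)\,dx}{1-D(s,y)\,M(y,h^c)/M(y,0)}\ }\tag{8}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) If $\eta>\eta^*$, every market path that starts below $\alpha$ converges to zero.*

*(ii) If $\eta<\eta^*$, there are a skill $s^\dagger\in(0,\alpha)$ and a date $t^\dagger$ such that every market path with $s_t\ge s^\dagger$ at some $t\ge t^\dagger$ has $\liminf_{u\to\infty}s_u\ge s^\dagger$. If the technology is constant, one can take $t^\dagger=0$.*

*(iii) The threshold satisfies*
$$0<\frac{z(\alpha)W'(\alpha)}{r}\le\eta^*\le\max_{0\le s\le\alpha}\frac{z(s)W'(s)}{r}.$$

The ratio in (8) evaluates a *break-even career*, which climbs from $s$ to $y$ at speed $z$ and then stays at $y$. The numerator is the average discounted wage gain from this career. The denominator is the average discounted fraction of the margin that firms give up. They give up all of it during the climb and the fraction $1-M(y,h^c)/M(y,0)$ afterward. The fallback survives when some break-even career has a ratio above $\eta$.

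No worker can follow such a career, because its speed is infeasible. It matters because, by (4), partial engagement gives the worker the same value as this fictitious option. The transition of AI also drops out of (8). It can affect who reaches $s^\dagger$ in time, but it does not move the threshold.

### 5.3. Who Remains Skilled

The two bounds in Theorem 2 coincide when $zW'$ is increasing. A sufficient condition is that the skill-preserving margin $M(\cdot,h^c)$ is nondecreasing, that is,
$$W'(\alpha)\le\lambda R\,[\pi+\delta(1-\pi)h^c].\tag{9}$$
This is weaker than the condition $W'(\alpha)\le\lambda R\pi$ in Corollary 3 of SGD, and it can hold at $\pi=0$.

**Proposition 2.** *Suppose Assumptions 1–3 hold and $zW'$ is strictly increasing on $[0,\alpha]$. Then*
$$\eta^*=\frac{(\phi\pi+\gamma)\,[\lambda R\alpha-W(\alpha)]\,W'(\alpha)}{r\,\lambda R\,\delta}.\tag{10}$$
*Let $\eta<\eta^*$, and put $s^\circ=\inf\{s\in[0,\alpha]:z(s)W'(s)>r\eta\}$.*

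*(i) Suppose $\pi>0$. The problem*
$$u'(s)=r\max\Big\{\frac{u(s)+\eta}{z(s)},\ \frac{u(s)}{\ell\,d(s)}\Big\}-W'(s),\qquad \lim_{s\uparrow\alpha}u(s)=0,\tag{11}$$
*has a unique solution on $[0,\alpha)$. Let $\hat s$ be its largest zero, or $0$ if it has none. Every market path that starts below $\alpha$ converges to $0$, $\hat s$, or $\alpha$. For each $s<\alpha$ and all sufficiently late starting dates, the path from $s$ converges to $\alpha$ if $s>\hat s$, and to $0$ if $s<\hat s$. If the technology is constant, this holds for every starting date.*

*(ii) Suppose $\pi=0$. For each $s<\alpha$ and all sufficiently late starting dates, the path from $s$ converges to $0$ if $s<s^\circ$, and is the full-engagement path $\dot s_t=\ell_td_t(s_t)$ if $s>s^\circ$. The latter path converges to $\alpha$ if and only if $\int_0^\infty\pi_t\,dt=\infty$.*

Proposition 2 is the long-run counterpart of the engagement reversal in SGD. Workers on opposite sides of a cutoff end up with permanently different skills.

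Formula (10) also settles the effect of reliability on survival. SGD find that reliability can move final-period engagement either way. Where (10) applies, greater reliability always lowers the threshold. It does so only by raising the cost $c$ of building skill. The revenue that workers save during failures does not enter the formula.

For an illustration, take the parameters of the reliability example in SGD: $W(s)=s^{1.2}$, $\alpha=0.9$, $\phi=0.5$, $\gamma=0.3$, $\delta=0.5$, and $\lambda R=3$. Let $r=0.05$. Condition (9) holds for every $\pi$, and $\eta^*\approx8.55+14.25\pi$. At $\eta=10$, an AI whose failure rate settles at 15% allows a class of experts to persist. One whose failure rate settles at 5% deskills everyone who starts below $\alpha$.

### 5.4. Efficiency and Policy

Comparing Theorem 2 with Proposition 1 shows that the market can fail in both directions.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and consider workers who start below the current AI benchmark.*

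*(i) If $\phi\pi^2>r\delta$ and $\eta>\eta^*$, every market path converges to zero, whereas no optimal path of the planner does.*

*(ii) If $\int_0^\infty\pi_t\,dt<\infty$ and $\eta<\eta^*$, the market keeps sufficiently skilled workers at sufficiently late dates skilled forever. Both the planner and the single firm let their skill vanish.*

The first failure invites a minimum-engagement rule. The next result limits what such a rule can achieve.

**Corollary 2.** *Suppose Assumptions 1–3 and (9) hold, and the technology is constant with $\pi>0$.*

*(i) A requirement $h\ge\underline h$ with $\underline h<h^c$ changes neither $\eta^*$ nor the limit of any market path.*

*(ii) A flow subsidy of $\varsigma\ge0$ per worker, paid to the employer regardless of engagement, raises the threshold by $\varsigma W'(\alpha)/(rc)$.*

The rule binds only on workers whose skill is already falling, and it is too weak to stop the fall. The subsidy makes each worker more valuable to attract, and firms compete for her by offering more practice.

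## 6. Concluding Remarks

Competition for workers can sustain the human fallback even when no firm expects to benefit from the skill it builds. In the large-market limit, it does so when the sorting friction is below the threshold (8), and fails to do so when the friction is above it. The threshold reflects margins, the wage return to skill, and the cost of practice. It need not reflect how much the fallback is needed.

The analysis has limits. It does not cover a fixed number of firms, such as the duopoly of SGD, where each firm retains a stake in future skill. It takes the market limit before the long-run limit, so it does not describe rare transitions caused by shocks of fixed size. Theorem 2 leaves the boundary case $\eta=\eta^*$ open. Finally, the wage schedule is fixed. If the reward to skill falls as AI improves, the fallback may disappear where our model preserves it. Determining wages and engagement together is the natural next step.

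---

# Appendix

Section A.1 defines solutions of (5) and proves a comparison principle. Section A.2 proves the results in their order of appearance.

The constant $C$ may change from line to line. It may depend on the primitives, a test function, or a time interval, but never on the game, the equilibrium, or the record. We write $\rho=1/(N\nu)$. An offer is *played* if it lies in the support of some firm's strategy.

## A.1. Preliminaries

The coefficients in (4) are bounded and Lipschitz, so
$$|H_t(s,p)-H_{t'}(s',p')|\le C|p-p'|+C|p|\,(|t-t'|+|s-s'|).\tag{A1}$$
Also,
$$H_t=-a_td_t\,p\ \text{ if }p\le\frac{\eta}{z_t+a_td_t},\qquad H_t=\ell_td_t\,p\ \text{ if }p\ge\frac{\eta}{z_t-\ell_td_t}.\tag{A2}$$
By (1) and the margin bounds, both cutoffs lie in a fixed interval $[\underline p,\overline p]\subset(0,\infty)$.

A bounded upper semicontinuous function $u$ on $[0,\infty)\times[0,1]$ is a *subsolution* of (5) if
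$$ru-f_t\le W+H_t(s,f_s)$$
at every local maximum of $u-f$, for every $C^2$ function $f$. At $s=0$ we require this only when $f_s<0$, and at $s=1$ only when $f_s>0$. A *supersolution* is bounded and lower semicontinuous, and satisfies the same definition with minima in place of maxima and all three inequalities reversed. A *solution* is both.

A solution remains a solution when restricted to dates $t\ge t_0$. To see this at a strict maximum with $t=t_0$, add $\epsilon/(t-t_0)$ to $f$. The added term has a negative time derivative, so the inequality follows as $\epsilon\to0$. Minima are symmetric.

**Claim A1.** *If $u$ is a subsolution and $w$ a supersolution on $[t_0,\infty)\times[0,1]$, then $u\le w$.*

*Proof.* We double the variables, as in Crandall et al. (1992). Maximize
$$u(t,x)-w(t',y)-k\big[(x-y)^2+(t-t')^2\big]-\epsilon\big[t+(x-\tfrac12)^2+(y-\tfrac12)^2\big].$$
For fixed $\epsilon>0$, the maximum is attained, and it is monotone and bounded in $k$. Comparing the maxima for $k$ and $k/2$ shows that $k[(x-y)^2+(t-t')^2]\to0$ at the maximizers as $k\to\infty$.

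The test slopes are $2k(x-y)+\epsilon(2x-1)$ for $u$ and $2k(x-y)-\epsilon(2y-1)$ for $w$. They have the required strict signs at the boundaries. Subtracting the two inequalities and using (A1) gives $r[u(t,x)-w(t',y)]\le C\epsilon+o(1)$. Let $k\to\infty$ and then $\epsilon\to0$. *Q.E.D.*

## A.2. Proofs

**Proof of Proposition 1.** (i) The gap shrinks at a proportional rate of at most $\ell_t$, which is integrable. It therefore stays above some $\underline d>0$.

Every tail of an optimal path is optimal. Compare the tail from $t$ with permanent disengagement. Disengagement weakly lowers wages, saves the output cost of engagement, and loses at most $\lambda R\pi_t$ of fallback revenue per unit of time. For either objective,
$$\delta(1-\pi_0)\,\underline d\int_t^\infty e^{-r(u-t)}h_u\,du\le\pi_t/r\to0.$$
Now $\dot s\le Ch$ always, and $\dot s\le-a_0\underline d+Ch$ while $s>0$. Put $\tau=1/(a_0\underline d)$. Whether or not skill reaches zero during $[t,t+\tau]$, we obtain $s_{t+\tau}\le C\int_t^{t+\tau}h_u\,du\to0$.

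(ii) If $s_t\to0$, continuation revenue is at most $\lambda R\alpha(1-\pi)/r+o(1)$. Switching to full engagement at date $t$ yields
$$\lambda R\alpha\Big[\frac1r-\frac{\pi+\delta(1-\pi)}{r+\ell}\Big]+o(1).$$
For large $t$ this is strictly larger when $\pi\ell>r\delta(1-\pi)$, that is, when $\phi\pi^2>r\delta$. *Q.E.D.*

**Proof of Lemma 1.** (i) Use backward induction with strategies that depend only on the date and current skill. Gaussian averages of bounded measurable functions are continuous, so stage payoffs are continuous in $(s,h_1,\dots,h_N)$. A continuous game on compact action sets has a mixed equilibrium, by Glicksberg's theorem. The equilibrium correspondence has a closed graph and compact values, so it has a Borel selection.

(ii) Iterating (3) gives $\sum_j|\Pi_j|\le C$ at every record. Fix a record with $s<\alpha_t$, and let $e_j=(\max P_j-\min P_j)/\Delta$. For bounded $g$,
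$$\frac{d}{dx}\mathbb E\,g(x+\nu\xi)=\mathbb E[\xi\,g(x+\nu\xi)]/\nu.$$
The mean $s+\Delta\mu$ ranges over an interval of length at most $C\Delta$. Hence
$$\sum_je_j\le C/\nu,\qquad e_j\le C\sup|\Pi_j|/\nu.\tag{A3}$$

Put $w(h)=\exp\{\beta(G(h)-\max G)/(\eta\Delta)\}\in(0,1]$. Let $Y_j=\sum_{k\ne j}w(h_k)$ and $q_j=\mathbb E[1/(1+Y_j)]\ge1/N$. Conditional on the worker rejecting firm $j$, her choice among its rivals does not depend on its offer. Up to a term independent of $h$, its payoff from offering $h$ is therefore
$$\Delta\,\mathbb E\Big[\frac{w(h)}{w(h)+Y_j}\,\big(M_t(s,h)+\zeta\big)\Big],\qquad|\zeta|\le e_j.\tag{A4}$$
Here $\zeta$ is $\beta/\Delta$ times the difference between $P_j(h)$ and the share-weighted average of $P_j$ over rival offers.

*All shares are small.* By (A3), at least half of the firms have $e_j\le C\rho\le\underline M/2$. One of these has expected share at most $2/N$. It could deviate to an offer with $w=1$, so (A4) gives $q_j\le C/N$ for this firm.

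For any $k$, we have $1+Y_j\le2(1+Y_k)$, and so $q_k\le C/N$. Firm $k$'s expected share is at most $q_k$. At records with $s\ge\alpha_t$, offers do not affect skill and all shares equal $1/N$. Thus every firm's expected share is at most $C/N$ at every record. Iterating (3) gives $|\Pi_k|\le C/N$, and (A3) gives $e_k\le C\rho$ for all $k$.

*The objective.* Jensen's inequality gives $1+\mathbb EY_k\ge N/C$. The terms of $Y_k$ are independent and lie in $[0,1]$. By Hoeffding's inequality, $Y_k\ge N/C'$ outside an event of probability at most $e^{-N/C'}$, for some constant $C'$. Uniformly in $w\in(0,1]$, it follows that
$$\mathbb E\frac{w}{w+Y_k}=wq_k+O(N^{-2})=q_k\,[w+O(1/N)].$$
So (A4) equals $\Delta q_k[w(h)M_t(s,h)+O(\rho)]$. Payoffs are continuous in $h$, so every played offer is a best response and maximizes $wM_t$ to within $C\rho$. Since $\max_hwM_t\ge\underline M$, taking logarithms proves the claim. *Q.E.D.*

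**Claim A2.** *Far enough along the sequence, the values of $\beta G/\Delta$ at played offers at any record differ by at most $C$. Suppose also that, for some $g,p\in\mathbb R$ and $\epsilon\le1$,*
$$|\beta G(h)/\Delta-g-p\,\mu_t(s,h)|\le\epsilon\quad\text{for all }h.$$
*Then every played offer satisfies $|\beta G(h)/\Delta-g-H_t(s,p)|\le C\sqrt{\epsilon+\rho}$, with $C$ independent of $g$ and $p$.*

*Proof.* If $s\ge\alpha_t$, then $\mu_t=H_t=0$ and both statements are immediate. Otherwise, the first follows from Lemma 1 and the margin bounds.

For the second, a played drift $\mu$ maximizes $p\mu+\eta\log(z_t-\mu)$ to within $C(\epsilon+\rho)$. This function is strongly concave, uniformly in $p$. Its maximizer $\mu^*$ therefore satisfies $|\mu-\mu^*|\le C\sqrt{\epsilon+\rho}$. The logarithmic term is uniformly Lipschitz on the feasible interval, so
$$|p\mu-p\mu^*|\le C(\epsilon+\rho)+C|\mu-\mu^*|.$$
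Finally, $p\mu^*=H_t(s,p)$. *Q.E.D.*

**Proof of Theorem 1.**

*Step 1: Values converge.* The last term of (2) lies between the smallest and largest played values of $\beta G$. In particular, $|v|\le C$. Let $\overline V(t,s)$ and $\underline V(t,s)$ be the largest and smallest limit points of $v(\omega)$ along the sequence of games, over records whose date and skill converge to $(t,s)$. These functions are upper and lower semicontinuous, respectively.

We show that $\overline V$ is a subsolution. Let $\overline V-f$ have a local maximum at $(t_*,s_*)$, with the required sign of $f_s$ if $s_*\in\{0,1\}$. We may assume that the maximum is strict, and that $f$ is defined for all real $s$ and is bounded together with its first two derivatives.

In each game, let $\theta$ be the supremum of $v-f$ over records in a small compact neighborhood of $(t_*,s_*)$. Choose a record $\omega$, with date $t$ and skill $s$, that attains $\theta$ to within $\Delta^2$. By strictness, along a subsequence $(t,s)\to(t_*,s_*)$ and $v(\omega)\to\overline V(t_*,s_*)$.

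Let $y=s+\Delta\mu_t(s,h)+\nu\xi$ be next period's skill before projection, and write $\mathbb E_h$ for expectation under offer $h$. Define
$$Q(y)=\theta+f(t+\Delta,y)-v(\omega,[y]_0^1).$$
The function $Q$ is bounded. It is nonnegative within a fixed distance of $s_*$, because the boundary signs give $f(t+\Delta,[y]_0^1)\le f(t+\Delta,y)$ there. Other values of $y$ have probability $o(\Delta)$.

Since $\nu^2=o(\Delta)$, Taylor's formula gives, uniformly in $h$,
$$G(h)=v(\omega)+\Delta\,[f_t+f_s\,\mu_t(s,h)]-\mathbb E_hQ+o(\Delta).\tag{A5}$$
We also have $v(\omega)\le\Delta W(s)+\beta\max G$. So some offer $h_0$ has $\mathbb E_{h_0}Q\le C\Delta$, and hence $\mathbb E_{h_0}|Q|\le C\Delta$.

The likelihood ratio of $y$ under $h$ relative to $h_0$ is
$$\Lambda=e^{m\xi-m^2/2},\qquad m=\Delta\,[\mu_t(s,h)-\mu_t(s,h_0)]/\nu=O(\Delta/\nu).\tag{A6}$$
By Hölder's inequality and the boundedness of $Q$,
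$$|\mathbb E_hQ-\mathbb E_{h_0}Q|\le\|Q\|_{4/3}\,\|\Lambda-1\|_4\le C\Delta^{3/4}\cdot\Delta/\nu=o(\Delta).$$
Thus $Q$, however irregular, has a negligible effect on the comparison between offers.

Claim A2 now applies to (A5) with $p=f_s$ and $\epsilon=o(1)$. Substituting into (2),
$$(1-\beta)\,v(\omega)=\Delta\,[W(s)+f_t+H_t(s,f_s)]-\beta\,\mathbb E_{h_0}Q+o(\Delta).$$
Because $\mathbb E_{h_0}Q\ge-o(\Delta)$, dividing by $\Delta$ gives the subsolution inequality.

For $\underline V$, take $\theta$ to be the infimum and put $Q=v-\theta-f$. The sign of $\mathbb E_hQ$ in (A5) reverses. The bound $v(\omega)\ge\Delta W(s)+\beta\min G$ again gives an $h_0$ with $\mathbb E_{h_0}|Q|\le C\Delta$. The same two estimates then give the supersolution inequality.

Claim A1 yields $\overline V\le\underline V$. The two therefore equal a continuous solution $V$, and convergence is uniform on bounded time intervals. Claim A1 also gives uniqueness. A solution exists because Lemma 1(i) supplies a sequence of finite-horizon equilibria.

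*Step 2: Slope bounds.* We show that there are $\kappa,L>0$ such that, for all $t$ and $x<y$,
$$\kappa\int_x^yW(u)(1-u)\,du\le V(t,y)-V(t,x)\le L\,(y-x).\tag{A7}$$

Let $L=\max\{\overline p,W'(1)/r\}$, and suppose the upper bound fails. Maximize
$$V(t,y)-V(t',x)-L(y-x)-\epsilon t-k(t-t')^2$$
over $t,t'\ge0$ and $x\le y$. For small $\epsilon$, the maximum exceeds some $\theta>0$ that is independent of $\epsilon$ and $k$. As $k\to\infty$, a subsequence of maximizers converges to a point with $t=t'$ and $x<y$.

The slope $L>0$ has the required boundary signs for the subsolution test at $y$ and the supersolution test at $x$. Subtracting the two inequalities, using (A2), and passing to the limit gives
$$r[V(t,y)-V(t,x)]\le\epsilon+W(y)-W(x)+\ell_tL\,[d_t(y)-d_t(x)]\le\epsilon+rL(y-x).$$
Hence $r\theta\le\epsilon$, which is false for small $\epsilon$.

For the lower bound, let $\psi'(s)=\kappa W(s)(1-s)$, where $\kappa W(1)\le\underline p$ and $\kappa(r+\gamma)\le1$. Convexity gives $W\le W'$, and we have $\psi''\le\kappa W'$. Therefore $J=W-r\psi-a_td_t\psi'$ is nondecreasing in $s$.

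If the lower bound fails, repeat the argument with
$$V(t,x)-V(t',y)+\psi(y)-\psi(x)-\epsilon(y-x)-\epsilon t-k(t-t')^2.$$
The test slope $\psi'-\epsilon$ is below $\underline p$ everywhere. It is negative at both endpoints, as required for the subsolution test at $x$ and the supersolution test at $y$. By (A2), we obtain $r\theta\le C\epsilon-[J(y)-J(x)]\le C\epsilon$, again a contradiction.

*Step 3: Offers are nearly equivalent along the path.* Fix a bounded time interval. Let $v_n$ be the worker's value along the equilibrium path. Let $\chi_n\le C$ be the spread of $\beta G/\Delta$ over the offers played in period $n$. Both $v_n-\Delta W(s_n)$ and $\beta\mathbb E_nv_{n+1}$ lie between the extreme played values of $\beta G$. Therefore
$$\big|\mathbb E_nv_{n+1}-v_n-\Delta\,(rv_n-W(s_n))\big|\le C\Delta(\chi_n+\Delta).\tag{A8}$$
The martingale $Z_n=\sum_{i<n}(v_{i+1}-\mathbb E_iv_{i+1})$ is thus bounded on the interval, and
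$$\mathbb E\sum_n\operatorname{Var}_n(v_{n+1})\le C.$$

Given the record, let $h_0$ minimize the variance of $v_{n+1}$ conditional on the accepted offer. This minimum is at most $\operatorname{Var}_n(v_{n+1})$. With $\Lambda$ as in (A6),
$$G(h)-G(h_0)=\mathbb E_{h_0}\big[(v_{n+1}-G(h_0))(\Lambda-1)\big].$$
For $|m|\le1$, we have $\|\Lambda-1-m\xi\|_2^2=e^{m^2}-1-m^2\le m^4$. By the Cauchy–Schwarz inequality, $\beta G/\Delta$ differs from an affine function of $\mu$ by at most
$$\epsilon_n=C\Delta\nu^{-2}\operatorname{Var}_n(v_{n+1})^{1/2}.$$
Now $\mathbb E\sum_n\Delta\epsilon_n^2\le C\Delta^3/\nu^4\to0$. Claim A2 gives $\chi_n\le C\min\{1,\sqrt{\epsilon_n+\rho}\}$. Hence $\mathbb E\sum_n\Delta\chi_n\to0$.

*Step 4: Paths converge.* Let $\Xi$ be twice the maximum of $|\sum_{i<n}\nu\xi_i|$ on the interval. Doob's inequality gives $\mathbb E\,\Xi^2\le C\nu^2/\Delta\to0$. For $n<n'$,
$$-\Xi-\sum_{n\le i<n'}\Delta\,a_{i\Delta}d_{i\Delta}(s_i)\le s_{n'}-s_n\le\Xi+\sum_{n\le i<n'}\Delta\,\ell_{i\Delta}d_{i\Delta}(s_i).\tag{A9}$$
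For the upper bound, start from the last period up to $n'$ in which skill is at most $s_n$. After that period, projection can only lower skill. The lower bound is symmetric.

Divide the interval into blocks of length about $\tau$. By Step 1 and (A7)–(A9), the increment of $Z$ over a block equals a quantity known at the start of the block, plus an error of $L^2$ norm at most $C\tau+o(1)$. The increment has conditional mean zero, so its second moment is at most $C\tau^2+o(1)$. Summing over blocks and letting $\tau\to0$ shows that $Z$ tends to zero in $L^2$ at the end of the interval. By Doob's inequality, it does so uniformly.

Let $X(t,\cdot)$ be the inverse of $V(t,\cdot)$, extended by $0$ and $1$ outside its range. It is jointly continuous, and $s_n=X(n\Delta,v_n)+o(1)$. By (A8), $v_n$ satisfies the integral form of
$$\dot v=\Phi_t(v),\qquad\Phi_t(v)=rv-W(X(t,v)),\tag{A10}$$
up to an error that tends to zero uniformly in probability.

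Since $W(X(t,\cdot))$ is nondecreasing, the distance between two solutions of (A10) grows at a proportional rate of at most $r$. Solutions are therefore unique forward in time. By the Arzelà–Ascoli theorem, approximate solutions with vanishing error converge to this solution $v_t$. So skill converges to $s_t=X(t,v_t)$, with $v_t=V(t,s_t)$. This proves (6).

The speed bounds in (7) follow from (A9). The integral formula follows from (6) and the boundedness of $V$. *Q.E.D.*

**Proof of Example 1.** For small $\Delta$, skills below $\alpha$ stay below $\alpha$. At skills $s\ge\alpha$, offers do not affect skill, and we let firms maximize the current margin.

First let all firms offer $h=0$ below $\alpha$. The skill map has Lipschitz constant $1+a\Delta$. Since $r>a$, the values $v$ and $\Pi_j$ are Lipschitz on $[0,\alpha)$ with constants $C$ and $C/N$, where $C$ does not depend on $\eta$.

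A firm that raises the drift by $x$ obtains a share of at most $e^{Cx/\eta}/N$. For large $N$, the term $M+\zeta$ in (A4) is at most
$$M(s,0)-cx/2\le M(s,0)\,e^{-cx/(2\overline M)}.$$
The deviation is unprofitable once $\eta\ge2C\overline M/c$.

Now let firms offer $h^c$ as long as every entry of the record equals $s_0$, and play the first equilibrium otherwise. A deviating offer changes the skill of a worker who accepts it, and so triggers permanent disengagement. For small $\Delta$, this lowers her continuation value by at least a constant $\theta>0$. The deviator's payoff in (A4) is then at most $Ce^{-\beta\theta/(\eta\Delta)}/(N-1)$. For small $\Delta$, this is below the conforming payoff, which is at least $\Delta\underline M/N$. *Q.E.D.*

**The limit technology.** By (7), $V(t,s)=W(s)/r$ for $s\ge\alpha$, and a path that starts below $\alpha$ stays below $\alpha$.

Let $V_\infty$ solve (5) for the constant technology $(\alpha,\pi)$. By uniqueness, it does not depend on $t$. Take $L$ large enough that (A7) holds for both $V$ and $V_\infty$. Every test slope for $V_\infty$ at $s<1$ then lies in $[0,L]$, and at $s=1$ all the Hamiltonians vanish.

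Moreover, $H_t\to H$ uniformly on $[0,1]\times[0,L]$. For any $\epsilon>0$, the functions $V_\infty-\epsilon$ and $V_\infty+\epsilon$ are therefore a subsolution and a supersolution of (5) at late dates. By Claim A1, $V(t,\cdot)\to V_\infty$ uniformly. Put $U=rV_\infty-W$. Then
$$\Phi_t\to\Phi\ \text{ uniformly, where $\Phi$ is continuous and }\ \Phi(V_\infty(s))=U(s).\tag{A11}$$
The sign of $U$ thus determines the direction of (A10) at late dates.

A Lipschitz viscosity solution satisfies its equation wherever it is differentiable (Evans 2010, Section 10.1.2). Hence $U=H(s,V_\infty')$ almost everywhere. On $[0,\alpha]$, define
$$p_0=\frac{\eta}{z+ad},\qquad \underline U=-ad\,p_0=-\eta\Big[1-\frac{M(s,h^c)}{M(s,0)}\Big].$$
For $p\le p_0$ we have $H=-adp$, and for $p\ge p_0$ we have $H=\min\{zp-\eta,\ell dp\}$. So $\underline U=\min_pH$, and $U\ge\underline U$. Also $U(\alpha)=\underline U(\alpha)=0$, while $\underline U<0$ below $\alpha$.

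**Claim A3.** *Let $s\in(0,\alpha)$ and $U(s)\ge0$. Let $y\in(s,\alpha]$ be the first point above $s$ at which $U=\underline U$. Then*
$$U=\min\{zV_\infty'-\eta,\ \ell dV_\infty'\}$$
*almost everywhere on $[s,y]$ and on a neighborhood of $s$.*

*Proof.* Near $s$, the inequality $V_\infty'\le p_0$ would give $U=-adV_\infty'$. By (A7), this is negative and bounded away from zero, which contradicts the continuity of $U$. So $V_\infty'>p_0$ almost everywhere near $s$, and $V_\infty-\int p_0$ is strictly increasing there.

This function has no local maximum in $(s,y)$, because the subsolution inequality would give $U\le\underline U$ at such a point. A continuous function that initially increases and has no interior local maximum is nondecreasing. Hence $V_\infty'\ge p_0$ almost everywhere on $[s,y]$. *Q.E.D.*

Write $\mathcal A(s,y)$ and $\mathcal B(s,y)>0$ for the numerator and denominator in (8).

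**Claim A4.** *(a) If $\mathcal A<\eta\mathcal B$ for every pair $s<y$, then $U<0$ on $(0,\alpha)$.*

*(b) If $\mathcal A>\eta\mathcal B$ for some pair, then $U(s^\dagger)\ge0$ for some $s^\dagger\in(0,\alpha)$. If $\pi>0$, we can take $U(s^\dagger)>0$.*

*Proof.* Integrate the derivative of $x\mapsto D(s,x)U(x)$ from $s$ to $y$, using $U'=rV_\infty'-W'$ and $\partial_xD=-rD/z$. This gives
$$U(s)=\mathcal A(s,y)-\eta\mathcal B(s,y)+D(s,y)\,[U(y)-\underline U(y)]+\int_s^y\frac{rD(s,x)}{z(x)}\,\big[U+\eta-zV_\infty'\big](x)\,dx.\tag{A12}$$

(a) Suppose $U(s)\ge0$ at an interior point, and take $y$ from Claim A3. The first bracket in (A12) is zero and the integrand is nonpositive. So $U(s)\le\mathcal A-\eta\mathcal B<0$, a contradiction.

(b) By continuity, the pair can be chosen with $s>0$. Suppose the conclusion fails. Then either $U<0$ on $(0,\alpha)$, or $\ell>0$ and $U\le0$ there. In both cases, (A7) gives $U<\ell dV_\infty'$ almost everywhere on $(0,\alpha)$.

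Since $U\ge\min\{zV_\infty'-\eta,\ell dV_\infty'\}$, it follows that $U\ge zV_\infty'-\eta$. Both brackets in (A12) are then nonnegative. So $U(s)>0$, a contradiction. *Q.E.D.*

**Proof of Theorem 2.** We begin with part (iii). Letting $s\uparrow y=\alpha$ in (8) gives the lower bound. For the upper bound, note that
$$\mathcal A=\int_s^y\frac{rD}{z}\cdot\frac{zW'}{r}\,dx,\qquad \int_s^y\frac{rD}{z}\,dx=1-D(s,y)\le\mathcal B.\tag{A13}$$

(i) By Claim A4, $U<0$ on $(0,\alpha)$. We must also rule out paths that follow the rising benchmark to $\alpha$.

By part (iii), $z(\alpha)W'(\alpha)<r\eta$. Choose $x\in(0,\alpha)$ and $t_0$ such that, for all $t\ge t_0$, we have $z_tW'<r\eta$ on $[x,\alpha]$ and $V(t,x)<W(x)/r$. We claim that
$$V\le W/r\quad\text{on }[t_0,\infty)\times[x,1].$$
Otherwise, for small $\epsilon$, the function $V-W/r-\epsilon t$ has a maximum on this set that exceeds some $\theta>0$ independent of $\epsilon$. The maximum is attained with $s\in(x,\alpha)$, where $H_t(s,W'/r)\le0$. The subsolution inequality gives $r\theta\le\epsilon$, a contradiction.

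Let $v_t=V(t,s_t)$ along a path that starts below $\alpha$, and fix $x'\in(x,\alpha)$. At late dates, the claim and (6) give $\dot v_t\le0$ whenever $v_t\ge V_\infty(x')$. Since $v_t<W(\alpha)/r=V_\infty(\alpha)$ at every date, it follows that $\limsup v_t<V_\infty(\alpha)$.

By (A11), on each compact subinterval of $(V_\infty(0),V_\infty(\alpha))$ the field $\Phi_t$ is eventually negative and bounded away from zero. Hence $v_t\to V_\infty(0)$ and $s_t\to0$.

(ii) Suppose first that $\pi>0$. Claim A4 gives $s^\dagger$ with $U(s^\dagger)>0$. By (A11), at late dates $\Phi_t$ is bounded below by a positive constant on a neighborhood of $V_\infty(s^\dagger)$. A worker with $s_t\ge s^\dagger$ at a late date has $v_t$ in or above this neighborhood. Her value eventually exceeds $V_\infty(s^\dagger)$ and stays above it. So $\liminf s_u\ge s^\dagger$.

Now suppose $\pi=0$, so that $\ell=0$. Fix $\tilde\eta\in(\eta,\eta^*)$. Let $\tilde H$ and $\tilde V$ be the Hamiltonian and solution for the limit technology with friction $\tilde\eta$. Claim A4 gives $s^\dagger$ with $\tilde V(s^\dagger)\ge v^\dagger$, where $v^\dagger=W(s^\dagger)/r$.

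We have $a_td_t\le ad$, $\ell_t\ge0$, and $z_t\to z$ uniformly. Hence, from some date $t^\dagger$ on, $H_t\ge\tilde H$ on the bounded nonnegative range of slopes of $\tilde V$. So $\tilde V$ is a subsolution of (5) from that date, and $V(t,s^\dagger)\ge v^\dagger$ for $t\ge t^\dagger$.

At these dates, $v\le v^\dagger$ implies $X(t,v)\le s^\dagger$, and so $\Phi_t(v)\ge r(v-v^\dagger)$. By Gronwall's inequality, a path with $v_t\ge v^\dagger$ never falls below $v^\dagger$. This covers every path with $s_t\ge s^\dagger$. Finally, $\ell=0$ implies $U\le0$, so
$$W(s_u)/r\ge V_\infty(s_u)\ge v^\dagger-o(1).$$
Thus $\liminf s_u\ge s^\dagger$.

With a constant technology, both arguments apply from date zero. *Q.E.D.*

**Proof of Proposition 2.** Formula (10) follows from Theorem 2(iii).

We first record a fact that holds for every $\pi$. Near a zero of $U$ in $(0,s^\circ)$, Claim A3 gives $U\le zV_\infty'-\eta$. Therefore
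$$U'\ge r(U+\eta)/z-W'>0\quad\text{almost everywhere near that zero.}\tag{A14}$$

(i) Let $K(s,u)$ be the right side of (11). The inequality $U\ge\min\{zV_\infty'-\eta,\ell dV_\infty'\}$ gives $U'\le K(s,U)$ almost everywhere. By Claim A3, equality holds near every interior point at which $U\ge0$.

If $s\in(s^\circ,\alpha)$ and $U(s)\le0$, then $K(s,U(s))<0$. So $U$ is strictly decreasing near every such point. It would then keep decreasing up to $\alpha$, which contradicts $U(\alpha)=0$. Hence $U>0$ on $(s^\circ,\alpha)$.

If $s^\circ>0$, then also $U(s^\circ)>0$. Otherwise, just to the right of $s^\circ$, the function $D(s^\circ,\cdot)U$ would start at zero and have derivative $D\,(r\eta/z-W')<0$.

By (A14), $U$ therefore has at most one zero in $(0,\alpha)$. It is positive above that zero and negative below it. If there is no such zero, $U$ is positive throughout $(0,\alpha)$. Where $U$ is positive, it solves (11).

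This solution extends to $[0,\alpha)$, because $K$ is Lipschitz in $u$, uniformly on compact subsets of $[0,\alpha)$. It is unique, because $K$ is increasing in $u$: the distance between two solutions is nondecreasing in $s$ and tends to zero at $\alpha$. Consequently, $U>0$ on $(\hat s,\alpha)$ and $U<0$ on $(0,\hat s)$.

By (A11), on the image under $V_\infty$ of any compact subset of either interval, $\Phi_t$ eventually has the sign of $U$ and is bounded away from zero. A path can neither cross such a set infinitely often nor converge to a point in it. So it converges to $0$, $\hat s$, or $\alpha$.

A path that starts late enough from $s\ne\hat s$ cannot cross a compact interval strictly between $s$ and $\hat s$. This identifies its limit. With a constant technology, $\Phi_t=\Phi$ at all dates.

(ii) Here $U\le0$, so (A14) rules out zeros in $(0,s^\circ)$. The statement for $s<s^\circ$ follows from (A11), as in part (i).

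For $s>s^\circ$, fix $s^\circ<x_1<x_2<s$. Let $F(t,x)$ be the discounted wage along the full-engagement path from $(t,x)$. By (7), $V\le F$.

Put $\bar\ell=\sup_{t\ge t_0}\ell_t$. After $t_0$, two full-engagement paths approach each other at a proportional rate of at most $\bar\ell$. By the convexity of $W$,
$$F(t,y)-F(t,x)\ge\frac{W'(x)}{r+\bar\ell}\,(y-x)\qquad(y>x,\ t\ge t_0).\tag{A15}$$
Since $\ell_t\to0$ and $x_1>s^\circ$, we can choose $t_0$ so that
$$(z_t-\ell_td_t)\,W'/(r+\bar\ell)\ge\eta\quad\text{on }[x_1,\alpha]\text{ for all }t\ge t_0.$$

Take a smooth nonincreasing $\psi\ge0$ that exceeds $\sup F$ on $[0,x_1]$ and vanishes on $[x_2,1]$. We show that $\max\{F-\psi,0\}$ is a subsolution from date $t_0$. Where this function is zero, the test reduces to the test for the zero function, which is a subsolution.

Where it is positive, we have $x>x_1$. Let $F-\psi-f$ have a local maximum there. Differentiating along the full-engagement path gives
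$$rF-W\le f_t+\ell_td_t\,(f_s+\psi')\le f_t+\ell_td_t\,f_s.$$
If $d_t=0$, then $\ell_td_tf_s=0=H_t$. If $d_t>0$, then (A15) gives $f_s\ge W'/(r+\bar\ell)$, and (A2) gives $H_t=\ell_td_tf_s$. Since $\psi\ge0$, the subsolution inequality follows in both cases.

By Claim A1, $V=F$ on $[t_0,\infty)\times[x_2,1]$. The market path from $s$ lies weakly below the full-engagement path and has the same discounted wage, so the two coincide.

If $\int\pi_t\,dt<\infty$, the distance $\alpha-s_t$ shrinks at an integrable proportional rate and has a positive limit. If $\int\pi_t\,dt=\infty$, a limit below $\alpha$ would make $\int\ell_td_t(s_t)\,dt$ infinite, which is impossible. *Q.E.D.*

**Proof of Corollary 1.** Combine Proposition 1 with Theorem 2. In part (ii), the set of workers concerned is nonempty because $s^\dagger<\alpha_t$ for large $t$. *Q.E.D.*

**Proof of Corollary 2.** With a constant technology, the proofs above use only the representation (1), the positive margin bounds, the regularity of $z$ and $W$, and the drift interval $[-ad,\ell d]$ with $0<a\le\gamma$. They therefore apply under either policy.

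(i) The rule replaces $a$ by $a-\underline h(a+\ell)\in(0,a]$, and $M(y,0)$ by $M(y,\underline h)$ in (8). It leaves $c$, $z$, and $\ell$ unchanged. Under (9), $zW'$ is strictly increasing, so the threshold is still $z(\alpha)W'(\alpha)/r$.

Suppose $\eta\ge\eta^*$. Strict monotonicity and (A13) give $\mathcal A<\eta\mathcal B$ for every pair. By Claim A4, $U<0$ on $(0,\alpha)$, with or without the rule. Equation (A10) is autonomous, so every path that starts below $\alpha$ converges to zero.

Suppose $\eta<\eta^*$. Problem (11) is unchanged. So are $\hat s$, the values on $[\hat s,\alpha]$, and the paths that start there. Paths that start below $\hat s$ still converge to zero. In either case, skills at or above $\alpha$ never move.

(ii) The subsidy replaces $z$ by $z+\varsigma/c$. The product $(z+\varsigma/c)W'$ is strictly increasing, so Theorem 2(iii) gives the new threshold $[z(\alpha)+\varsigma/c]\,W'(\alpha)/r$. *Q.E.D.*
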